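\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\calP}{\mathcal{P}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\best}{\mathrm{best}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\saw}{\mathrm{saw}}

\begin{document}

\title{Which Degressive Laws Can Be Guaranteed,\\ and How Close Do Phragm\'en Rules Get?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An apportionment law $\varphi$ gives a party of size $x$ a share of seats proportional to $\varphi(x)$. Approval voters can be divided into parties in many ways. We ask which continuous laws can be respected for all divisions at once, at every population scale, for all groups with a common unelected candidate. In the sense of proportional justified representation, these are exactly the degressive laws. Up to a bounded number of seats, extended justified representation is possible exactly for concave laws, and a guarantee on average satisfaction exactly when, in addition, $x\varphi(x)$ is convex. For $\varphi(x)=x^p$ with $0<p<1$, and again up to additive constants, the $\alpha$-Phragm\'en rules can secure a group any fraction of its quota below $2^{p-1}$, but none above. For average satisfaction the threshold is $1/2$. If the voters must keep a reserve of credits, every fraction below $1$ becomes attainable.
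\end{abstract}

\section{Introduction}

Suppose that a council is elected by approval voting, and that its constitution favors small groups. It may prescribe, for instance, the square-root law of Penrose~\cite{penrose}. If 90\% of the voters support one list of candidates and 10\% another, the seats are then split in the ratio $3:1$. Such \emph{degressive} laws are well understood when the groups are given in advance, as are the member states in the European Parliament~\cite{grimmett,sz}.

Approval ballots do not come with such a division. Jaworski and Skowron~\cite{js} proposed the $\alpha$-Phragm\'en rules, which implement degressive proportionality for arbitrary ballots. They bounded the number of seats of a cohesive group in terms of its share of the electorate, and noticed that even for small groups their bounds are \emph{worse} than under linear proportionality. As they explain, the other voters may form many groups that are smaller still.

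What, then, does a degressive rule promise to a minority? The explanation above applies only if the other voters really are fragmented. If the 90\% agree on a list, the minority can reasonably claim a quarter of the seats, whatever else those voters approve. We therefore allow a group to justify its claim with \emph{any} division of the electorate into parties that is consistent with the ballots. Different groups will point to different divisions. We ask for which laws their claims are compatible, and what part of them the $\alpha$-Phragm\'en rules honor.

\subsection{Our Contribution}

We consider continuous laws $\varphi$, which must work whatever population a voter stands for. Our guarantees concern groups with a common unelected candidate.
\begin{enumerate}
\item We classify the laws that can be guaranteed (Theorems~\ref{thm:pjr}--\ref{thm:avg}). The analogue of proportional justified representation (PJR) is always satisfiable if and only if $\varphi$ is non-decreasing and $\varphi(x)/x$ is non-increasing. These are the two conditions that define degressive proportionality in apportionment. For concave laws, the analogue of extended justified representation (EJR) is satisfiable up to one seat. If $x\varphi(x)$ is also convex, the average satisfaction can meet the quota up to two seats. For all other laws the respective loss can be linear in the committee size.
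\item We determine how well the $\alpha$-Phragm\'en rules can implement the law $x^p$, for $0<p<1$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). Up to additive constants, the supremum over $\alpha$ of the guaranteed fraction of the quota is $2^{p-1}$ in the sense of PJR, and $1/2$ in the other two senses.
\item We show that a small change to the payments raises all three fractions to $1-1/L$, for any $L>1$, at an additive cost of $4L^2/p$ seats (Corollary~\ref{cor:reserve}). The new rules are sequential and committee monotone, and they never search for a division into parties.
\end{enumerate}

The closest earlier bound is Theorem~1 of~\cite{js}. For the earning speeds that we use, it gives $O(k^p)$ out of $k$ seats to a minority with a fixed share of the votes. Our bound is linear in $k$ whenever the voters can be divided into a bounded number of parties. Brill, Laslier, and Skowron~\cite{bls} obtain the square-root law from a Thiele rule on party lists; see also~\cite{ls}. Baychkov et al.~\cite{adams} extend Adams' method to approval ballots, with the different aim of limiting overrepresentation. Our proofs build on three techniques developed for the linear law: price systems~\cite{ps}, the exchange argument for Proportional Approval Voting (PAV)~\cite{ejr,aziz18}, and Skowron's analysis of Phragm\'en's rule through unspent credits~\cite{skowron}, where the factor $1/2$ appears for $p=1$.

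\section{Preliminaries}

An election consists of a set $C$ of candidates, a set $V$ of $n$ voters, a nonempty ballot $A(v)\subseteq C$ for each voter, and a committee size $k\le|C|$. Each candidate is approved by someone. An election also has a \emph{unit} $\omega>0$, the population for which one voter stands.

Given a committee $W$ of size $k$, let $u_v=|A(v)\cap W|$. We measure the representation of a nonempty group $S\subseteq V$ in three ways:
\[
\cov(S)=\Big|W\cap\bigcup_{v\in S}A(v)\Big|,\qquad
\best(S)=\max_{v\in S}u_v,\qquad
\avg(S)=\frac1{|S|}\sum_{v\in S}u_v .
\]
Clearly $\cov(S)\ge\best(S)\ge\avg(S)$. These measures underlie PJR~\cite{pjr}, EJR~\cite{ejr}, and the proportionality degree~\cite{skowron}, respectively.

The \emph{common} candidates of $S$ are those approved by all its members. We call $S$ \emph{open} if one of them is not in $W$. As in the axioms PJR+ and EJR+~\cite{bp}, we state guarantees for open groups. Any other group already has all its common candidates elected.

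\section{Party Structures and Quotas}

A \emph{law} is a continuous function $\varphi\colon(0,\infty)\to(0,\infty)$.

\begin{definition}
For a partition $\calP$ of $V$ and a group $S$, let
\[
q_\calP(S)=k\cdot\frac{\varphi(\omega|S|)}{\sum_{P\in\calP}\varphi(\omega|P|)} .
\]
We call $\calP$ a \emph{party structure} if each block $P$ with at least two voters has at least $q_\calP(P)$ common candidates. The \emph{quota} $q(S)$ is the maximum of $q_\calP(S)$ over all party structures.
\end{definition}

The partition into singletons is a party structure, so quotas are always defined. For $\varphi(x)=x$ we recover $q(S)=k|S|/n$. For power laws the unit is irrelevant.

\begin{example}\label{ex:intro}
Let $\varphi(x)=\sqrt x$ and $n=100$. Suppose that 90 voters have at least $3k/4$ common candidates, and the other 10 have at least $k/4$. The two groups form a party structure, so the quota of the minority is at least $k/4$. This remains true if factions of the majority also approve candidates of their own.
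\end{example}

A party structure that minimizes the denominator is best for all groups at once. In the proofs of positive results, $\calP$ denotes such a structure and $P_v$ is the block of voter $v$. We write
\[
K=\frac{k}{\sum_{P\in\calP}\varphi(\omega|P|)},\qquad \psi(x)=K\varphi(\omega x),
\]
so that $q(S)=\psi(|S|)$ and $\sum_{P\in\calP}\psi(|P|)=k$.

\section{Laws That Can Be Guaranteed}

In the counterexamples we declare certain sets of voters to be \emph{parties}. Each party gets $k+1$ candidates approved by exactly its members. Every nonempty subset of a party is then open, and every partition into such subsets is a party structure.

By continuity, a failure of monotonicity is witnessed by two rational points, and a failure of concavity or convexity by two rational points and their midpoint. Choosing a suitable unit and writing $\varphi(x)$ for $\varphi(\omega x)$, we may assume that the relevant arguments of $\varphi$ are even integers.

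\begin{theorem}\label{thm:pjr}
For a law $\varphi$ the following are equivalent.
\begin{enumerate}
\item Every election has a committee with $\cov(S)\ge\lfloor q(S)\rfloor$ for all open $S$.
\item $\varphi$ is non-decreasing and $\varphi(x)/x$ is non-increasing.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume the second condition. Give each voter $v$ a budget of $\psi(|P_v|)/|P_v|$ credits, which makes $k$ credits in total. A candidate costs one credit. First, each block $P$ names $\lfloor\psi(|P|)\rfloor$ common candidates; a singleton with a shorter ballot names her whole ballot. The block buys those that are not yet elected, sharing the cost equally. Next, as long as the supporters of an unelected candidate hold at least one credit, they buy her. Finally, we fill the remaining seats arbitrarily.

Let $S$ be open. No member has her whole ballot elected, so $u_v\ge\lfloor\psi(|P_v|)\rfloor$ for all $v\in S$. If $|P_v|\ge|S|$ for some $v\in S$, we are done. Otherwise each member started with at least $\psi(|S|)/|S|$ credits. The group spent at most $\cov(S)$ credits and has less than one left. Hence $\cov(S)>q(S)-1$, as required.

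Conversely, suppose that $x<y$ and $\varphi(x)>\varphi(y)$. Take $r$ disjoint parties of size $y$. One of them gets at most $k/r$ seats. Any $x$ of its members have quota at least $k\varphi(x)/(r\varphi(y))$, which exceeds $k/r+1$ for large $k$.

Now suppose that $x<y$ and $\varphi(x)/x<\varphi(y)/y$. Take $rxy$ voters, let every set of $y$ voters be a party, and let $k=rx-1$. Every committee leaves at least $y$ voters without a representative, so some party $S$ has $\cov(S)=0$. A partition into blocks of size $x$ gives $q(S)\ge(rx-1)\varphi(y)/(ry\varphi(x))$, which exceeds $1$ for large $r$.
\end{proof}

For the next two results we replace the law, separately for each block, by a tangent line. Its intercept is paid out to the block in seats. Its slope becomes the voting weight of each member.

\begin{theorem}\label{thm:ejr}
If $\varphi$ is concave, every election has a committee with $\best(S)\ge\lfloor q(S)\rfloor-1$ for all open $S$. Otherwise there are $\delta>0$ and elections with arbitrarily large $k$ in which every committee leaves an open group with $\best(S)\le q(S)-\delta k$.
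\end{theorem}

\begin{proof}
Let $\varphi$ be concave. Being positive on $(0,\infty)$, it is non-decreasing. For each block $P$ choose $b_P,\sigma_P$ such that
\[
\psi(x)\le b_P+\sigma_Px\quad\text{for all }x>0,\quad\text{with equality at }x=|P|.
\]
Since $\psi$ is positive, $b_P,\sigma_P\ge0$. Write $b_v,\sigma_v$ for the coefficients of $P_v$.

Each block names $\lfloor b_P\rfloor$ common candidates, with the same exception for short ballots as before. Let $B$ be the set of named candidates. The number of free seats is
\[
k'=k-|B|\ge k-\sum_{P}b_P=\sum_v\sigma_v .
\]
We fill them by weighted PAV. That is, we choose $U\subseteq C\setminus B$ of size $k'$ maximizing $\sum_v\sigma_v\sum_{i=1}^{o_v}1/i$, where $o_v=|A(v)\cap U|$. Let $W=B\cup U$.

Suppose that $S$ has a common candidate $c\notin W$, and let $\Delta$ be the gain in score from adding $c$ to $U$. By optimality, deleting any one member of $U\cup\{c\}$ loses at least $\Delta$. Voter $v$ contributes at most $\sigma_v$ to the sum of these $k'+1$ losses. Therefore
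\[
\sum_{v\in S}\frac{\sigma_v}{o_v+1}\le\Delta\le\frac{k'}{k'+1}<1 .
\]
Choose numbers $z_v>\sigma_v/(o_v+1)$ with $\sum_{v\in S}z_v=1$. Each $v\in S$ has $u_v\ge\lfloor b_v\rfloor+o_v$, and so
\begin{equation}\label{eq:tangent}
u_v+2>b_v+o_v+1>b_v+\sigma_v/z_v\ge\psi(1/z_v).
\end{equation}
Some member has $z_v\le1/|S|$. For her $u_v>q(S)-2$, that is, $u_v\ge\lfloor q(S)\rfloor-1$.

If $\varphi$ is not concave, take $x,y$ with $2\varphi(\frac{x+y}2)<\varphi(x)+\varphi(y)$. The electorate is a disjoint union $X\cup Y$. It is divided into $r>2$ rows, each with $x/2$ voters from $X$ and $y/2$ voters from $Y$. The parties are the rows, all $x$-element subsets of $X$, and all $y$-element subsets of $Y$. Give weight $1/x$ to each voter in $X$ and $1/y$ to each voter in $Y$. Every party has weight one, so every committee satisfies
\begin{equation}\label{eq:weights}
\frac1x\sum_{v\in X}u_v+\frac1y\sum_{v\in Y}u_v=k .
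\end{equation}
Let $S_X$ consist of the $x$ least satisfied voters of $X$, and $S_Y$ of the $y$ least satisfied voters of $Y$. The other voters of $X$ have total weight $r/2-1$, and each has at least $\best(S_X)$ representatives. The same holds for $Y$. Thus
\[
\best(S_X)+\best(S_Y)\le\frac{2k}{r-2},\qquad
q(S_X)+q(S_Y)\ge\frac kr\cdot\frac{\varphi(x)+\varphi(y)}{\varphi(\frac{x+y}2)},
\]
where the second bound uses the rows as a party structure. For a large fixed $r$, the gap between the two bounds is a positive multiple of $k$.
\end{proof}

\begin{theorem}\label{thm:avg}
If $\varphi$ is concave and $x\varphi(x)$ is convex, every election has a committee with $\avg(S)>q(S)-2$ for all open $S$. Otherwise there are $\delta>0$ and elections with arbitrarily large $k$ in which every committee leaves an open group with $\avg(S)\le q(S)-\delta k$.
\end{theorem}

\begin{proof}
The involution $f(x)\mapsto xf(1/x)$ maps affine functions to affine functions and preserves suprema, so it preserves convexity. Hence $x\varphi(x)$ is convex if and only if $z\mapsto\varphi(1/z)$ is. The first claim follows by averaging~\eqref{eq:tangent} over $S$ and applying Jensen's inequality.

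If $\varphi$ is not concave, the second claim follows from Theorem~\ref{thm:ejr}. In the remaining case there are $x,y,h$ with $2/h=1/x+1/y$ and $2\varphi(h)>\varphi(x)+\varphi(y)$. Take $r$ parties of size $x$ and $r$ parties of size $y$, all disjoint, and call their unions $X$ and $Y$. In addition, let every set of $h/2$ voters from $X$ and $h/2$ voters from $Y$ be a party, which we call mixed.

With the weights from the previous proof, every party again has weight one. So~\eqref{eq:weights} gives $\avg(X)+\avg(Y)=k/r$. For a uniformly random mixed party $S$, the expectation of $\avg(S)$ is therefore $k/(2r)$. Yet every mixed party has quota at least $k\varphi(h)/(r\varphi(x)+r\varphi(y))$, which is larger by a positive multiple of $k$.
\end{proof}

The negative results persist if a group may only cite a party structure in which it is itself a block. In each construction we can take the complaining group out of its blocks and make it a new block. This changes the denominator by a bounded amount, which is negligible for large $r$.

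\begin{example}
Familiar laws separate the three theorems. Proportionality with a minimum number of seats, $\max(b,x)$ for $b>0$, meets only the condition of Theorem~\ref{thm:pjr}. The law $\min(b+x,b')$ with $0<b<b'$, which has the shape of the Cambridge Compromise~\cite{grimmett}, meets the conditions of Theorems~\ref{thm:pjr} and~\ref{thm:ejr}. It fails that of Theorem~\ref{thm:avg}, because the slope of $x\varphi(x)$ drops at the cap. The laws $b+x$ and $x^p$, for $0\le p\le1$, meet all three.
\end{example}

\section{Degressive Proportionality of $\alpha$-Phragm\'en Rules}

The committees above are built from an optimal party structure, and we do not claim that they can be found efficiently. We now turn to sequential rules that only read the ballots.

\begin{definition}
A rule \emph{secures the fraction $\rho$} of a law for a measure $\mu\in\{\cov,\best,\avg\}$ if there is a constant $D$ such that $\mu(S)\ge\rho\,q(S)-D$ for every election, every winning committee, and every open group $S$.
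\end{definition}

\subsection{The Class of $\alpha$-Phragm\'en Rules with a Reserve}

Fix a positive non-increasing sequence $\alpha$ with $\alpha(1)=1$, and a number $L\ge1$. The voters start without credits and earn them continuously. A voter who approves $i-1$ elected candidates earns at speed $\alpha(i)$. As soon as the supporters of an unelected candidate hold $L$ credits in total, she is elected and each supporter pays the fraction $1/L$ of her balance. Ties are broken arbitrarily, and the process stops after $k$ purchases. We call this the \emph{$\alpha$-Phragm\'en rule with reserve $L$}.

For $L=1$ it is the $\alpha$-Phragm\'en rule of~\cite{js}. For every $L$ a candidate costs one credit. The rule uses polynomially many arithmetic operations, and it is committee monotone because $k$ only determines when to stop. Scaling down all supporters by a common factor is an old device, used in the method of Enestr\"om and Phragm\'en (see~\cite{janson}). We will need the functions
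\[
G(u)=\sum_{i=1}^{u}\frac1{\alpha(i)},\qquad F(u)=\frac{G(u)}{2L-1}+\frac1{\alpha(u+1)} .
\]

\begin{lemma}\label{lem:area}
Let $\theta=1-1/L$, and assume that $\alpha(i+1)\ge\theta\alpha(i)$ for all $i$. If $S$ has an unelected common candidate at time $t>0$, then the committee elected so far satisfies
\[
\sum_{v\in S}\frac1{F(u_v)}\le\frac{2L}t .
\]
If $L=1$, then also $|S|\,t\le F(\cov(S))$.
\end{lemma}

\begin{proof}
Let $I_v$ be the integral of the balance of $v$ over $[0,t]$. The group has never held more than $L$ credits, so $\sum_{v\in S}I_v\le Lt$. For the first claim it suffices to show that $t^2\le2I_vF(u_v)$.

Write $u=u_v$. The purchases of $v$ cut $[0,t]$ into $u+1$ intervals. Let $\alpha(i)y_i$ be her balance at the end of the $i$-th interval, before she pays, and let $\theta_i=\theta\alpha(i)/\alpha(i+1)\in[\theta,1]$. During the next interval her balance grows from $\alpha(i+1)\theta_iy_i$ to $\alpha(i+1)y_{i+1}$. So this interval has length $y_{i+1}-\theta_iy_i$, and it contributes $\alpha(i+1)(y_{i+1}^2-\theta_i^2y_i^2)$ to $2I_v$. Summing over all intervals,
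\[
t=\sum_{i=1}^u(1-\theta_i)y_i+y_{u+1},\qquad
2I_v=\sum_{i=1}^u\alpha(i)(1-\theta\theta_i)y_i^2+\alpha(u+1)y_{u+1}^2 .
\]
From $\theta\le\theta_i\le1$ we get
\[
(1-\theta_i)^2\le(1-\theta)(1-\theta_i)\le\frac{1-\theta}{1+\theta}\,(1-\theta\theta_i)=\frac{1-\theta\theta_i}{2L-1}.
\]
The Cauchy--Schwarz inequality now gives $t^2\le2I_vF(u)$.

The second claim is the estimate behind Theorem~1 of~\cite{js}. The purchases involving members of $S$ cut $[0,t]$ into $\cov(S)+1$ intervals. In the $i$-th, the group earns at speed at least $|S|\alpha(i)$ and gains at most one credit. Thus $|S|\,t\le G(\cov(S)+1)=F(\cov(S))$.
\end{proof}

We will use the lemma twice. Applied to the blocks of a party structure, it shows that their members slow down, so the process lasts long. Applied to an open group at the end, it turns this time into seats.

\begin{theorem}\label{thm:lower}
Let $\varphi(x)=x^p$ with $0<p<1$, and put $s=1/p$. Let $L\ge1$, $M\ge sL$, and
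\[
\alpha(i)=\Big(1+\frac{i-1}M\Big)^{1-s}.
\]
Under the $\alpha$-Phragm\'en rule with reserve $L$, every open group satisfies
\[
\avg(S)\ge\Big(\frac{2L}{2L-1}+\frac{2sL}M\Big)^{-1}q(S)-M .
\]
If $L=1$, then also
\[
\cov(S)\ge2^{p-1}\,\frac{M}{M+s}\,q(S)-M .
\]
\end{theorem}

\begin{proof}
We may assume that $\omega=1$. Lemma~\ref{lem:area} applies, since
\[
\alpha(i+1)/\alpha(i)\ge(1+1/M)^{1-s}\ge1-(s-1)/M\ge1-1/L .
\]
Let $w(u)=1+u/M$. A voter with $u$ representatives earns at speed $w(u)^{1-s}$. Comparison with an integral gives $G(u)\le(M/s)w(u)^s$. Hence
\[
F(u)\le\frac{\Lambda}{2L}\,w(u)^s,\qquad\text{where }\Lambda=\frac{2LM}{s(2L-1)}+2L .
\]
Every group $S$ with an unelected common candidate at time $t$ therefore satisfies
\begin{equation}\label{eq:slow}
\sum_{v\in S}w(u_v)^{-s}\le\Lambda/t .
\end{equation}

Let $T$ be the time of the last purchase. We claim that
\begin{equation}\label{eq:time}
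(T/\Lambda)^p\ge K/(s\Lambda).
\end{equation}
Suppose not. As $s\Lambda\ge M$, we then have $(M/K)^s<\Lambda/T$. Consider a block $P\in\calP$ at a time $t\le T$ when all its common candidates are elected. If $P$ is a singleton, she never pays again, and we disregard her further earnings. Otherwise each member has at least $K|P|^p$ representatives, so
\[
\sum_{v\in P}w(u_v)^{-s}\le|P|\,\big(K|P|^p/M\big)^{-s}=(M/K)^s<\Lambda/t .
\]
Thus every block satisfies~\eqref{eq:slow} whenever its earnings are counted. By H\"older's inequality, its total speed is
\[
\sum_{v\in P}\big(w(u_v)^{-s}\big)^{1-p}\le|P|^p(\Lambda/t)^{1-p}.
\]
Integrating over $(0,T]$, we see that $P$ spends at most $|P|^ps\Lambda(T/\Lambda)^p<K|P|^p$ credits. All blocks together spend less than $k$, a contradiction. This proves~\eqref{eq:time}.

Now let $S$ be open at the end. By~\eqref{eq:slow} and Jensen's inequality, $|S|\,w(\avg(S))^{-s}\le\Lambda/T$. With~\eqref{eq:time} this gives $w(\avg(S))\ge q(S)/(s\Lambda)$, which is the first bound.

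If $L=1$, the lemma also gives $|S|\,T\le(\Lambda/2)\,w(\cov(S))^s$. Hence $w(\cov(S))\ge2^pq(S)/(s\Lambda)$. Here $s\Lambda=2(M+s)$, and the second bound follows.
\end{proof}

We get simpler statements by letting $M$ grow with $L=1$, and by setting $M=4sL^2$.

\begin{corollary}\label{cor:reserve}
Let $\varphi(x)=x^p$ with $0<p<1$.
\begin{enumerate}
\item For every $\varepsilon>0$, some $\alpha$-Phragm\'en rule with $L=1$ secures the fraction $2^{p-1}-\varepsilon$ for $\cov$, and $1/2-\varepsilon$ for $\best$ and $\avg$.
\item For every $L>1$, some $\alpha$-Phragm\'en rule with reserve $L$ gives every open group
\[
\avg(S)\ge(1-1/L)\,q(S)-4L^2/p .
\]
\end{enumerate}
\end{corollary}

For large $k$, a suitable rule of Jaworski and Skowron thus gives the minority of Example~\ref{ex:intro} more than 17\% of the seats for 10\% of the votes. A reserve brings this as close to 25\% as we wish.

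\subsection{Upper Bounds for Rules without a Reserve}

From now on $L=1$ and $\alpha$ is arbitrary. Extend $G$ linearly between integers, and let $H=G^{-1}$. The function $H$ is increasing, unbounded, and concave, with $H(0)=0$. In particular, it is subadditive. A party of $x$ voters that is disjoint from all other parties makes its $i$-th purchase at time $G(i)/x$. So it has $\lfloor H(xt)\rfloor$ seats at time $t$.

\begin{lemma}\label{lem:growth}
If the $\alpha$-Phragm\'en rule secures a fraction $\rho>0$ of a law $\varphi$ for $\cov$, then for all $x>0$ and all rational $a>0$,
\[
\liminf_{y\to\infty}\frac{H(ay)}{H(y)}\ge\rho\,\frac{\varphi(ax)}{\varphi(x)} .
\]
\end{lemma}

\begin{proof}
With a suitable unit, take $r$ parties of population $x$ and one of population $ax$, all disjoint. Let $k=r\lfloor H(y)\rfloor+\lfloor H(ay)\rfloor$. The last party gets $\lfloor H(ay)\rfloor$ seats, and its quota is at least $r\lfloor H(y)\rfloor\varphi(ax)/(r\varphi(x)+\varphi(ax))$. Let $y\to\infty$, and then $r\to\infty$.
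\end{proof}

We can now show that the first part of Corollary~\ref{cor:reserve} is tight. In our construction the members of a party also belong to factions of about half its size. These factions make their purchases out of phase, so the party never collects a full credit. Its members pay almost twice as much per representative as they would together, and so they use up seats at the expense of others.

\begin{theorem}\label{thm:upper}
Let $\varphi(x)=x^p$ with $0<p<1$. No $\alpha$-Phragm\'en rule with $L=1$ secures a fraction greater than $2^{p-1}$ for $\cov$, or greater than $1/2$ for $\best$ or $\avg$.
\end{theorem}

\begin{proof}
Suppose that the rule secures some $\rho>0$ for one of the measures, and hence for $\cov$.

\emph{Growth of $H$.} Lemma~\ref{lem:growth}, applied to $1/a$, gives
\begin{equation}\label{eq:limsup}
\limsup_{y\to\infty}H(ay)/H(y)\le a^p/\rho\qquad\text{for all rational }a>0 .
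\end{equation}
Taking $a=2^j$ with $j$ large shows that $\liminf_y H(2y)/H(y)\le2^p$.

The lemma also provides an $a$ with $H(ay)\ge2H(y)$ for all large $y$. For large $i$ we thus have $G(2i)\le aG(i)$, and so
\[
G(i+1)-G(i)\le G(2i)/i\le aG(i)/i .
\]
Call the intervals $(G(i),G(i+1)]$ \emph{teeth}. It follows that the longest tooth meeting $[0,y]$ has length $o(y)$.

Fix a small rational $\delta>0$, and let $\delta'=(3\delta)^p/\rho+\delta$. By~\eqref{eq:limsup} and the two facts just proved, there are arbitrarily large $Z$ such that, with $Y=\delta Z$:
\begin{enumerate}
\item[(a)] $H(2Z)\le(2^p+\delta)H(Z)$;
\item[(b)] $H(3Y)+1\le\delta'H(Z)$;
\item[(c)] every tooth meeting $[0,2Z]$ has length at most $\delta Y$.
\end{enumerate}
Fix such a $Z$. The function $\saw(y)=H(y)+1-\lceil H(y)\rceil$ rises linearly from $0$ to $1$ on every tooth. By~(c), its mean over any subinterval of $[0,2Z]$ of length $Y$ is at most $1/2+\delta$.

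\emph{The election.} Let $g$ be a large integer and $x=\lfloor2g/(1+8\delta)\rfloor$. For $j=1,\dots,x$, let $y_j^*=Y(1+j/x)$, let $i_j$ be the least integer with $G(i_j)>y_j^*$, and put
\[
g_j=\Big\lceil\frac{g\,G(i_j)}{G(i_j)-y_j^*}\Big\rceil,\qquad y_j=G(i_j)\Big(1-\frac g{g_j}\Big).
\]
By~(c), we have $y_j<G(i_j)\le3Y$ and $g_j\ge g/\delta$. Also $0\le y_j-y_j^*\le3Y/g$. Hence the points $y_j$ become uniformly distributed in $[Y,2Y]$ as $g\to\infty$. Since $\saw$ has bounded variation on $[0,2Z]$, we can fix $g$ so large that
\begin{equation}\label{eq:phase}
\frac1x\sum_{j=1}^x\saw(y_j+\tau)\le\frac12+2\delta\qquad\text{for all }\tau\in[0,Z].
\end{equation}

Let $r$ be a large common multiple of $g,g_1,\dots,g_x$. Arrange $rx$ voters in $r$ rows and $x$ columns. Divide column $j$ into groups of size $g_j$, and give each group $i_j$ \emph{early} candidates, approved by exactly that group. Divide each column a second time, into parties of size $g$. Let each row be a party as well. Finally, add a separate party $S$ of $x$ new voters. As before, each party has $k+1$ candidates; we specify $k$ below.

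\emph{The run of the rule.} As long as no row buys a candidate, all voters of a column behave alike. Since $g_j>g$, those in column $j$ first buy their early candidates. In this phase each of them holds at most $1/g_j\le\delta/g$ credits. The phase ends at time $G(i_j)/g_j=(G(i_j)-y_j)/g$. Afterwards they buy in parties of size $g$. Their $i$-th purchase, for $i>i_j$, takes place at time $(G(i)-y_j)/g$, and at time $t$ each of them holds at most $\saw(y_j+gt)/g$ credits.

By~\eqref{eq:phase}, at any time up to $T=Z/g$ a row holds at most
\[
\frac xg\Big(\frac12+3\delta\Big)\le\frac{1+6\delta}{1+8\delta}<1
\]
credits. So no row buys a candidate, and the description is valid until $T$. Let $k$ be the total number of purchases in this schedule up to and including time $T$, counting those of $S$.

\emph{The shortfall.} By~(b), each of the $rx/g$ parties of size $g$ buys at least $H(Z)-1-H(3Y)\ge(1-\delta')H(Z)$ of its own candidates. The rows and $S$ form a party structure with $r+1$ blocks of equal size. For large $g$ and $r$, each of these blocks therefore has quota at least
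\[
\frac k{r+1}\ge\frac{2(1-\delta')}{1+9\delta}\,H(Z).
\]
On the other hand, for $S$ and for every row $R$,
\begin{align*}
\cov(S)&\le H(xT)\le H(2Z)\le(2^p+\delta)H(Z),\\
\best(R)&\le H(Z+3Y)\le(1+\delta')H(Z).
\end{align*}
All these groups are open. Letting $Z\to\infty$ removes the additive constant. Letting $\delta\to0$ then gives $\rho\le2^{p-1}$ for $\cov$, and $\rho\le1/2$ for the other two measures.
\end{proof}

Choosing a different nonlinear law does not remove the loss.

\begin{corollary}
Let $\varphi$ be a law. Suppose that for every $\rho<1$ some $\alpha$-Phragm\'en rule with $L=1$ secures the fraction $\rho$ of $\varphi$ for $\cov$. Then $\varphi(x)=\varphi(1)\,x$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:growth} to the pairs $(a,x)$ and $(1/a,ax')$. The product of the two lower limits is at most $1$. Letting $\rho\to1$, we get $\varphi(ax)/\varphi(x)\le\varphi(ax')/\varphi(x')$ for all $x,x'$. So this ratio does not depend on $x$, and continuity gives $\varphi(x)=\varphi(1)x^p$ for some real $p$.

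Since $H(ay)\le aH(y)$ for $a\ge1$, the lemma implies $p\le1$. If $p\le0$, take two disjoint parties, one with a single voter and one with more than $G(k)$ voters. The single voter has quota at least $k/2$ and gets no seat, so this case is impossible. Theorem~\ref{thm:upper} excludes $0<p<1$.
\end{proof}

\section{Conclusion}

Degressive proportionality does offer minorities worst-case guarantees above their linear share, once these are measured against the parties into which the electorate can be divided. The three usual measures of representation admit three different classes of laws. For the laws $x^p$ with $0<p<1$, the $\alpha$-Phragm\'en rules lose a constant fraction of the quota, which we have determined, and a reserve makes this fraction arbitrarily small.

We have not optimized the additive terms. In particular, our proofs leave open whether the loss of one seat in Theorem~\ref{thm:ejr} can be avoided for every concave law.

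\end{document}
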